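# Quadratic Forms Match Every Rerandomization Rule in Large Samples, up to a Sharp $\sqrt{\log\log(1/\alpha)}$ Factor in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Rerandomization theory is largely about thresholding a quadratic form in the covariate mean differences. Experimenters also use many other acceptance rules, and they care about losses other than variance, such as the largest error over many outcomes. We determine the order of the worst-case cost of using only quadratic forms, in the large-sample limit with fixed acceptance probability $\alpha$. For every acceptance rule there is one quadratic form, with the same acceptance probability, that has two properties. It has no larger mean squared error for any outcome. For every collection of outcomes and every norm, its expected error is at most $C\sqrt{\log(e+\log(1/\alpha))}$ times that of the original rule. The constant $C$ is universal, and the quadratic form depends on neither the outcomes nor the norm. Covariate-by-covariate balance tests show that this order cannot be improved. For bounded outcomes, and up to an additive error that vanishes with the sample size, the comparison extends to every design whose assignment probabilities are at most $1/\alpha$ times those of complete randomization, using covariates constructed from that design. The main tool is a Gaussian comparison for log-concave vectors in which relative entropy replaces the dimension. Its proof uses a third-moment bound established in 2026.*

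## 1 Introduction

An experimenter who draws a badly imbalanced treatment assignment can discard it and draw again. Morgan and Rubin (2012) turned this practice into a formal design by accepting an assignment when the Mahalanobis distance between the groups' covariate means is small. Ridge, principal component, weighted and Bayesian criteria followed (Branson and Shao, 2021; Zhang et al., 2024; Lu et al., 2023; Liu et al., 2025). Schindl and Branson (2024) treat all of these as instances of Quadratic Form Rerandomization and study how to select the matrix of the form.

Many rules fall outside that class. Examples are separate tests for each covariate (Zhao and Ding, 2024), tiers of covariates (Morgan and Rubin, 2015), and keeping the best of several draws (Wang and Li, 2023). Schindl and Branson leave open how quadratic forms compare with other rules and other designs. The answer decides how much is achieved by optimizing over quadratic forms.

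Variance gives only part of that answer. Experiments report many outcomes, and a natural loss is the largest error among them, or some other norm of the error vector. The error is not Gaussian after rerandomization, so its covariance does not determine these risks. Moreover, $d$-dimensional convex sets can be approximated by ellipsoids only within a factor $\sqrt d$ in general. One might therefore expect the cost of using quadratic forms to grow with the number of covariates.

We show that it is bounded in terms of $\alpha$ alone. Define

$$\Lambda_\alpha=\sqrt{\log\big(e+\log(1/\alpha)\big)}.$$

First, in the large-sample limit, every acceptance rule based on covariate mean differences can be replaced by a quadratic form with the same acceptance probability. The replacement increases no mean squared error, and it increases no expected norm of the error by more than a factor $C\Lambda_\alpha$ (Theorem 3). Second, for bounded outcomes the same holds, up to a vanishing additive error, for any design whose probabilities are at most $1/\alpha$ times those of complete randomization. Here the form is applied to covariates constructed from the design (Theorem 4). Third, the order $\Lambda_\alpha$ is optimal, even if the quadratic form is allowed any fixed power of the number of draws (Theorem 5).

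These results have limits. They take $n\to\infty$ with $\alpha$ and the numbers of covariates and outcomes fixed, although $C$ depends on none of these. Designs that become arbitrarily restrictive as $n$ grows, such as matched pairs, are not covered. The constant $C$ from our proof is large, so the norm comparison describes an order of growth and is not a numerical guarantee. The mean squared error comparison has constant one.

Section 2 sets notation and Section 3 reviews earlier work. Section 4 states the comparison theorems. Section 5 applies them to marginal balance tests and gives the lower bound, and Section 6 concludes. Proofs are in the supplementary material.

## 2 Notation

There are $n$ units, of which $n_1$ are treated, and $p_n=n_1/n\to p\in(0,1)$. Complete randomization is the uniform distribution on the $\binom n{n_1}$ assignments. For a matrix $\mathbf U$ with one row per unit, let

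$$\xi_n(\mathbf U)=\sqrt n\,(\bar{\mathbf U}_T-\bar{\mathbf U}_C)$$

be the scaled difference between its treatment and control means.

The covariates form a fixed matrix $\mathbf X\in\mathbb R^{n\times d}$. There are $q$ outcomes, with fixed potential outcomes $\mathbf Y(1),\mathbf Y(0)\in\mathbb R^{n\times q}$, average effects $\tau\in\mathbb R^q$ and difference-in-means estimator $\hat\tau$. The scaled error is itself a mean difference:

$$\Delta_n:=\sqrt n(\hat\tau-\tau)=\xi_n\big((1-p_n)\mathbf Y(1)+p_n\mathbf Y(0)\big).\tag{1}$$

Under complete randomization and the standard conditions in Appendix A,

$$(\xi_n(\mathbf X),\Delta_n)\Rightarrow(\xi,\Delta),\qquad \xi\sim\mathcal N(0,\Sigma),\qquad \Delta=\mathbf B^T\xi+\varepsilon.\tag{2}$$

Here $\Sigma\succ0$, $\mathbf B\in\mathbb R^{d\times q}$, and $\varepsilon$ is centered Gaussian and independent of $\xi$. No outcome model is assumed. The case $\mathbf B=\mathbf I_d$, $\varepsilon=0$ corresponds to covariate balance itself.

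An *acceptance rule* is a measurable function $\varphi:\mathbb R^d\to[0,1]$, giving the probability of accepting a draw with a given imbalance. Let $\mathcal R_\alpha$ be the set of rules with $\mathbb E\varphi(\xi)=\alpha\in(0,1)$. For $\varphi\in\mathcal R_\alpha$, write

$$\mathbb E_\varphi h=\alpha^{-1}\mathbb E[\varphi(\xi)h(\xi,\Delta)],\qquad \mathbf M_\varphi=\mathbb E_\varphi[\xi\xi^T].$$

These are the large-sample expectations after rerandomization.

A *convex rule* is the indicator of a convex set $K=-K$. A *quadratic rule* is the indicator of $\{x:x^T\mathbf Ax\le a\}$, where $\mathbf A\succeq0$ is nonzero and $a>0$. We use the subscripts $K$ and $\mathbf A$ for these rules.

A loss $N$ is any seminorm. Examples are $\max_j|\Delta_j|$, the $\ell_r$ norms, and the largest error over a bounded family of contrasts. Finally, $g$ is a standard Gaussian vector, $\gamma$ is its law, $D(\cdot\|\cdot)$ is relative entropy, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms.

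## 3 Review of Related Results

### 3.1 Optimality among Quadratic Forms

Let $\Sigma^{1/2}\mathbf A\Sigma^{1/2}=\Omega\,\mathrm{diag}(\eta_j)\,\Omega^T$ with $\Omega$ orthogonal. Schindl and Branson (2024) show that

$$\mathbf M_{\mathbf A}=\Sigma^{1/2}\Omega\,\mathrm{diag}(\nu_j)\,\Omega^T\Sigma^{1/2},\qquad \nu_j=\mathbb E\Big[g_j^2\,\Big|\,\sum_\ell\eta_\ell g_\ell^2\le a\Big].\tag{3}$$

They deduce that the Euclidean distance is minimax among quadratic forms as $\alpha\to0$ with $d$ fixed. All of their optimality criteria are functions of this covariance matrix.

### 3.2 Other Rules and Designs

Liu et al. (2025) show that a quadratic rule minimizes the prior average of the variance over general acceptance rules. Zhong and Rubin (2024) study admissibility and complete classes for conditionally affinely invariant criteria. The mean squared error part of Theorem 3, taken alone, follows from the Neyman–Pearson reasoning behind such results, and we claim no novelty for it. The new assertion is that one form can also control every norm.

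Kallus (2018) and Harshaw et al. (2024) construct designs by other means. They do not constrain the acceptance probability, which is the resource we hold fixed.

### 3.3 Gaussian Comparison Inequalities

A random vector is *isotropic* if it has mean zero and identity covariance. For isotropic log-concave $V\in\mathbb R^d$ with $d\geq 2$,

$$\frac{\mathbb EN(g)}{C\sqrt{\log d}}\le\mathbb EN(V)\le C\sqrt{\log d}\;\mathbb EN(g).\tag{4}$$

The right inequality is due to Eldan and Lehec (2014) and the left to Bizeul and Klartag (2025). Both originally involved a third-moment parameter, which is now known to be bounded (Chen and Klartag, 2026; Letwin, 2026). See Bizeul (2026, Theorem 1.2) for the form (4). Paouris and Pathak (2026) prove a related dimension-dependent comparison for Gaussian measure restricted to a suitably positioned convex body.

At fixed $\alpha$, (4) deteriorates as covariates are added. Theorem 2 removes this dependence.

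## 4 Universality of Quadratic Form Rerandomization

We compare each rule with the Gaussian vector that has the same covariance. A quadratic rule is never worse than this Gaussian by more than a constant. A convex rule is never better by more than order $\Lambda_\alpha$. A minimax argument then handles arbitrary rules.

### 4.1 Theoretical Properties

Our first result shows that the covariance (3) controls the whole moment generating function.

**Theorem 1.** *For every quadratic rule and every $b\in\mathbb R^d$,*

$$\mathbb E_{\mathbf A}\exp(b^T\xi)\le\exp\big(b^T\mathbf M_{\mathbf A}b/2\big).$$

*Consequently, there is a universal $C_1$ such that $\mathbb E_{\mathbf A}N(\xi)\le C_1\,\mathbb EN(\mathbf M^{1/2}g)$ for every $\mathbf M\succeq\mathbf M_{\mathbf A}$ and every seminorm $N$.*

Thus the Gaussian Chernoff bound holds with the *reduced* variance, at every threshold. The proof uses the log-concavity of the distribution function of a quadratic form. Mukerjee and Ong (2015) used this property for fourth-moment inequalities.

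### 4.2 What the Covariance Says about a Convex Rule

The next theorem is the main technical result.

**Theorem 2.** *There is a universal $C_2$ with the following property. If $V\in\mathbb R^d$ is isotropic and log-concave and $D(\mathrm{law}(V)\|\gamma)\le k$, then every seminorm $N$ satisfies*

$$\frac{\mathbb EN(g)}{C_2\sqrt{\log(e+k)}}\le\mathbb EN(V)\le C_2\sqrt{\log(e+k)}\;\mathbb EN(g).$$

By the slicing theorem of Klartag and Lehec (2025), one can always take $k\le Cd$, so Theorem 2 contains (4). For rerandomization one can take $k=\log(1/\alpha)$ in every dimension.

**Corollary 1.** *For every convex rule in $\mathcal R_\alpha$ and every seminorm $N$,*

$$\frac{\mathbb EN(\mathbf M_K^{1/2}g)}{C_2\Lambda_\alpha}\le\mathbb E_KN(\xi)\le C_2\Lambda_\alpha\,\mathbb EN(\mathbf M_K^{1/2}g).$$

This supports the habit of judging a convex rule by its covariance matrix. Up to a factor of order $\Lambda_\alpha$, that matrix determines the risk under every norm.

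### 4.3 Replacing an Arbitrary Rule by a Quadratic Form

In our main result, the competing rule may be nonconvex, asymmetric or randomized.

**Theorem 3.** *There is a universal $C\ge1$ with the following property. For every $d$, $\Sigma\succ0$, $\alpha\in(0,1)$ and $\varphi\in\mathcal R_\alpha$, there is a quadratic rule in $\mathcal R_\alpha$ such that, for every $q$ and every error vector $\Delta$ of the form (2),*

1. $\mathbb E_{\mathbf A}[\Delta\Delta^T]\preceq\mathbb E_\varphi[\Delta\Delta^T]$;
2. $\mathbb E_{\mathbf A}N(\Delta)\le C\Lambda_\alpha\,\mathbb E_\varphi N(\Delta)$ *for every seminorm $N$ on $\mathbb R^q$.*

*If $\varphi$ is a convex rule, then every quadratic rule in $\mathcal R_\alpha$ with $\mathbf M_{\mathbf A}\preceq\mathbf M_\varphi$ has both properties. In particular, one may take any maximizer of the concave function*

$$\mathbf A\longmapsto\mathbb E_{\mathbf A}[\xi^T\mathbf A\xi]-\mathrm{tr}(\mathbf A\mathbf M_\varphi)\quad\text{on}\quad\{\mathbf A\succeq0:\mathrm{tr}\,\mathbf A=1\},\tag{5}$$

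*where each threshold is set to give acceptance probability $\alpha$.*

The matrix $\mathbf A$ depends only on $\varphi$ and $\Sigma$. The outcomes and the loss can be chosen afterwards. Both designs need the same expected number of draws in the limit.

### 4.4 Designs That Use More Than Covariate Means

A design may depend on ranks, a fitted classifier, a network, or an investigator's judgment. Call a distribution $P$ on the assignments *$\alpha$-diffuse* if

$$P(\mathbf w)\le\alpha^{-1}\binom n{n_1}^{-1}\quad\text{for every assignment }\mathbf w.$$

Rerandomization with any criterion and acceptance probability at least $\alpha$ is $\alpha$-diffuse. So is any method that selects one of at most $1/\alpha$ complete randomizations.

**Theorem 4.** *Fix $\alpha\in(0,1)$, $q\ge1$, $\delta>0$, and group sizes with $p_n\to p\in(0,1)$. There is an integer $n_0$ such that the following holds for every $n\ge n_0$ and every $\alpha$-diffuse design $P$ on $n$ units.*

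*There is a matrix $\widetilde{\mathbf X}$ with $n$ rows and at most $n_0$ columns for which the rule $\|\xi_n(\widetilde{\mathbf X})\|_2^2\le1$ has acceptance probability within $\delta$ of $\alpha$, and the resulting design $\widetilde P$ satisfies*

$$\mathbb E_{\widetilde P}[\Delta_n\Delta_n^T]\preceq\mathbb E_P[\Delta_n\Delta_n^T]+\delta\mathbf I_q,\qquad \mathbb E_{\widetilde P}N(\Delta_n)\le C\Lambda_\alpha\,\mathbb E_PN(\Delta_n)+\delta.\tag{6}$$

*These inequalities hold simultaneously for all $\mathbf Y(1),\mathbf Y(0)\in[-1,1]^{n\times q}$ and all seminorms $N\le\|\cdot\|_2$. The constant $C$ is that of Theorem 3.*

Hence any $\alpha$-diffuse design is matched, in the sense of (6), by Euclidean Rerandomization on boundedly many constructed covariates. These covariates are not standardized, and they depend on the design but not on the outcomes. The proof gives their existence only.

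## 5 Application to Marginal Balance Tests

A common practice is to accept an assignment when no single covariate shows a significant difference (Zhao and Ding, 2024). In large samples this is the convex rule

$$\max_j|\xi_j|/\sqrt{\Sigma_{jj}}\le t.$$

By Theorem 3, the solution of (5) has no larger variance than this rule for any outcome, and loses at most $C\Lambda_\alpha$ under any norm. The same example shows that a loss of this order is unavoidable.

**Theorem 5.** *There are universal constants $c_0,c>0$ such that the following holds. Let $\alpha\le1/e$, $s\ge1$, $d=\lceil c_0s\log(1/\alpha)\rceil$ and $\Sigma=\mathbf I_d$. Let $\varphi$ be the marginal rule with acceptance probability $\alpha$. Then every quadratic rule with acceptance probability at least $\alpha^s$ satisfies*

$$\mathbb E_{\mathbf A}\|\xi\|_\infty\ge\frac{c\,\Lambda_\alpha}{\sqrt{\log(es)}}\;\mathbb E_\varphi\|\xi\|_\infty.$$

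With $s=1$, Theorems 3 and 5 show that the worst-case cost of quadratic forms, over dimensions, rules and norms, has exact order $\sqrt{\log\log(1/\alpha)}$ as $\alpha\to0$. The lower bound holds even when the form is tailored to the loss and need not match any variance. It also holds for a form chosen at random, since expected loss is linear in the design.

## 6 Discussion and Conclusion

In large samples with fixed acceptance probability, restricting attention to quadratic forms costs nothing in mean squared error. Under other norms the worst-case cost has order $\Lambda_\alpha$, however many covariates and outcomes there are. Theorem 4 suggests that the main gain from an elaborate balance criterion comes from the features it balances, and much less from the shape of its acceptance region.

Theorem 3 uses only the joint Gaussian limit (2). It therefore applies to multi-arm, stratified and cluster experiments whenever their imbalances and errors have such a limit. Two questions remain open: the best value of $C$, and a quantitative version of Theorem 4 in which $\alpha$ decreases with $n$. The latter would be needed for comparisons with matching or with the design of Harshaw et al. (2024).

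---

# SUPPLEMENTARY MATERIAL

Appendix A gives the asymptotic conditions and states the results we cite. Appendix B contains the proofs.

## A Asymptotic Theory and Cited Results

**(F1) Finite population central limit theorem** (Li and Ding, 2017). Let $\mathbf U_n$ have a fixed number of columns and rows $\mathbf U_{n,i}$. Suppose that $p_n\to p\in(0,1)$, that $\max_i\|\mathbf U_{n,i}-\bar{\mathbf U}_n\|_2^2/n\to0$, and that the covariance of $\xi_n(\mathbf U_n)$ under complete randomization converges to a possibly singular $\Sigma_{\mathbf U}$. Then $\xi_n(\mathbf U_n)\Rightarrow\mathcal N(0,\Sigma_{\mathbf U})$.

In this setting $\|\xi_n(\mathbf U_n)\|_2^2$ converges in law and its mean converges to the mean of the limit. It is therefore uniformly integrable. It remains so under designs whose densities relative to complete randomization are uniformly bounded.

For (2) we assume these conditions for the covariates together with the matrix in (1), and we assume $\Sigma\succ0$. If $\varphi$ is almost everywhere continuous, then $\mathbb E_\varphi h$ is the limit of the finite-sample expectation for every continuous $h$ of at most quadratic growth. See also Li et al. (2018).

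**(F2) Subgaussian comparison** (Talagrand, 1987; Vershynin, 2018, Section 8.6). There is a universal $C_1$ such that, if $\mathbb Ee^{b^TV}\le e^{b^T\mathbf Mb/2}$ for all $b$, then $\mathbb EN(V)\le C_1\mathbb EN(\mathbf M^{1/2}g)$ for all seminorms $N$.

**(F3) Third moments** (Letwin, 2026, adapting Chen and Klartag, 2026; see Bizeul, 2026, Corollary A.4). For isotropic log-concave $V$ in any dimension and any vector $u$,

$$\big\|\mathbb E[(u^TV)VV^T]\big\|_F^2\le8\|u\|_2^2.$$

This is the only input to our proofs that comes from the 2026 preprints.

**(F4) Stochastic localization** (Eldan, 2013; Lee and Vempala, 2017), in its filtering form. Let $V$ have log-concave density $\pi$. Let $\theta_t=tV+\omega_t$, where $\omega$ is an independent standard Brownian motion. The conditional density of $V$ given $(\theta_s)_{s\le t}$ is

$$\pi_t(v)=\frac{e^{\theta_t^Tv-t\|v\|_2^2/2}\,\pi(v)}{L_t},$$

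where the normalizer $L_t$ is the density of the law of the observed path with respect to Wiener measure. The mean $m_t$ and covariance $\Gamma_t$ of $\pi_t$ are continuous. For a Brownian motion $\widetilde\omega$ in the filtration of $\theta$, they satisfy

$$dm_t=\Gamma_t\,d\widetilde\omega_t,\qquad d\Gamma_t=\sum_i\mathbf H_{i,t}\,d\widetilde\omega_{i,t}-\Gamma_t^2\,dt,$$

where $\mathbf H_{i,t}=\int(v-m_t)_i(v-m_t)(v-m_t)^T\pi_t(v)\,dv$.

**(F5) Gaussian inequalities.** For a convex set $K=-K$:

- The function $r\mapsto\gamma(rK)$ is log-concave on $(0,\infty)$ (Prékopa, 1973).
- The probability $\mathbb P(\mathbf M^{1/2}g\in K)$ is nonincreasing in $\mathbf M$ for the order $\preceq$ (Anderson, 1955).

Also, if $V$ has a log-concave density with respect to $\mathcal N(0,t^{-1}\mathbf I)$, then $\mathbb EN(V-\mathbb EV)\le t^{-1/2}\mathbb EN(g)$ (Hargé, 2004).

## B Proofs from the Main Text

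### B.1 Proof of Theorem 1

Write $\xi=\Sigma^{1/2}\Omega g$, so that the acceptance event is $\mathcal E=\{\sum_j\eta_jg_j^2\le a\}$. Let

$$F(u)=\mathbb P\Big(\sum_j\eta_jg_j^2\le u\Big).$$

By (F5), $\log F(u)$ is a nondecreasing concave function of $\sqrt u$ for $u>0$. Hence $F$ is log-concave. The function $G(x)=F(a-x)/F(a)$ is then log-concave on $[0,\infty)$ with $G(0)=1$, which gives

$$G(x+y)\le G(x)G(y)\qquad(x,y\ge0).\tag{7}$$

Weighting the $\chi_1^2$ density by $x^m$ and normalizing gives the $\chi^2_{2m+1}$ density. This is the law of a $\chi_1^2$ variable plus $m$ independent $\chi_2^2$ variables. So, for nonnegative integers $m_j$ and independent $S_{j\ell}\sim\chi^2_2$,

$$\mathbb E\Big[\prod_jg_j^{2m_j}\,\Big|\,\mathcal E\Big]=\Big(\prod_j\mathbb Eg_j^{2m_j}\Big)\,\mathbb E\,G\Big(\sum_j\sum_{\ell=1}^{m_j}\eta_jS_{j\ell}\Big).$$

In particular, $\nu_j=\mathbb EG(\eta_jS_{j1})$. By (7) and independence,

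$$\mathbb E\Big[\prod_jg_j^{2m_j}\,\Big|\,\mathcal E\Big]\le\prod_j\nu_j^{m_j}\,\mathbb Eg_j^{2m_j}.$$

Conditional moments with an odd exponent vanish, because $\mathcal E$ is invariant under sign changes of the coordinates. Expanding the exponential therefore gives

$$\mathbb E[e^{u^Tg}\mid\mathcal E]\le\exp\Big(\frac12\sum_j\nu_ju_j^2\Big).$$

Take $u=\Omega^T\Sigma^{1/2}b$ and use (3) to obtain the first claim. The second follows from (F2). ∎

### B.2 Proof of Theorem 2

We follow the localization strategy of Eldan and Lehec (2014) and Bizeul and Klartag (2025), and Step 3 is essentially their argument. Steps 1 and 2 replace their time scale $1/\log d$ by $1/\log(e+k)$. A link between entropy and the fluctuations of a covariance process also appears in Eldan et al. (2020).

Apply (F4) to $V$. For a Gaussian prior the covariance would be $\mathbf I/(1+t)$, so define

$$\mathbf Z_t=\Gamma_t-\frac{\mathbf I}{1+t},\qquad T=1\wedge\inf\{t:\|\mathbf Z_t\|_{\rm op}\ge1/4\}.$$

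Then $\mathbf Z_0=0$ and $T>0$. For $t\le T$ we have $\frac14\mathbf I\preceq\Gamma_t\preceq\frac54\mathbf I$.

The density $\pi_t$ is log-concave. Apply (F3) to its isotropic version. By symmetry of the third-moment tensor, for any unit vector $u$ and $t\le T$,

$$u^T\Big(\sum_i\mathbf H_{i,t}^2\Big)u=\Big\|\int\{u^T(v-m_t)\}(v-m_t)(v-m_t)^T\pi_t(v)\,dv\Big\|_F^2\le8\|\Gamma_t\|_{\rm op}^3\le16.\tag{8}$$

**Step 1: entropy bounds the Frobenius norm.** We show that

$$\mathbb E\|\mathbf Z_{t\wedge T}\|_F^2\le6k\qquad\text{for all }t\ge0.\tag{9}$$

Put $\sigma=t\wedge T$. Let $\pi^0$ be the standard Gaussian density. Define $\pi^0_\sigma$ and $L^0_\sigma$ by the formulas in (F4), with $\pi^0$ in place of $\pi$ and the same path $\theta$. Thus $\pi^0_\sigma$ is Gaussian with covariance $\mathbf I/(1+\sigma)$, and

$$\log\frac{\pi_\sigma(V)}{\pi^0_\sigma(V)}=\log\frac{\pi(V)}{\pi^0(V)}+\log\frac{L^0_\sigma}{L_\sigma}.$$

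Because $\sigma$ is a bounded stopping time, $\pi_\sigma$ is the conditional density of $V$ given the stopped path. Likewise, $L_\sigma$ and $L^0_\sigma$ are the densities of the stopped path under the two priors, so $\mathbb E[L^0_\sigma/L_\sigma]=1$. Taking expectations and using Jensen's inequality gives

$$\mathbb E\,D(\pi_\sigma\|\pi^0_\sigma)\le k.$$

Let $x_1,\dots,x_d$ be the eigenvalues of $(1+\sigma)\Gamma_\sigma=\mathbf I+(1+\sigma)\mathbf Z_\sigma$. They lie in $[1/2,3/2]$, where $x-1-\log x\ge(x-1)^2/3$. Since the Gaussian maximizes entropy for a given covariance,

$$D(\pi_\sigma\|\pi_\sigma^0)\ge\frac12\sum_j(x_j-1-\log x_j)\ge\frac16\|\mathbf Z_\sigma\|_F^2.$$

This proves (9).

**Step 2: a dimension-free bound on the exit time.** By (F4),

$$d\mathbf Z_t=\sum_i\mathbf H_{i,t}\,d\widetilde\omega_{i,t}-\mathbf Z_t\Big(\Gamma_t+\frac{\mathbf I}{1+t}\Big)dt.$$

For an integer $j\ge2$, Itô's formula shows that $\mathrm{tr}\,\mathbf Z_t^{2j}$ has drift

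$$-2j\,\mathrm{tr}\Big\{\mathbf Z_t^{2j}\Big(\Gamma_t+\frac{\mathbf I}{1+t}\Big)\Big\}+j\sum_i\sum_{\ell=0}^{2j-2}\mathrm{tr}\big(\mathbf Z_t^\ell\mathbf H_{i,t}\mathbf Z_t^{2j-2-\ell}\mathbf H_{i,t}\big).$$

The first term is nonpositive. Each trace in the second term is at most $\mathrm{tr}(\mathbf Z_t^{2j-2}\mathbf H_{i,t}^2)$. To see this, diagonalize $\mathbf Z_t$ and apply the weighted arithmetic–geometric mean inequality to each pair of absolute eigenvalues. By (8), the drift before time $T$ is at most $16j(2j-1)\,\mathrm{tr}\,\mathbf Z_t^{2j-2}$.

The stochastic integrands are bounded up to $T$. Hence $u_j(t)=\mathbb E\,\mathrm{tr}\,\mathbf Z_{t\wedge T}^{2j}$ satisfies

$$u_j(t)\le16j(2j-1)\int_0^tu_{j-1}(s)\,ds\qquad(j\ge2).$$

We start this recursion from $u_1\le6k$, which is (9). Starting from $\mathrm{tr}\,\mathbf I=d$ would introduce the dimension. Since $16j(2j-1)/(j-1)\le64j$, induction gives

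$$u_r(t)\le6k\,(64rt)^{r-1}\qquad(r\ge2).$$

If $T\le t<1$, then $\|\mathbf Z_T\|_{\rm op}=1/4$. Therefore

$$\mathbb P(T\le t)\le16^ru_r(t)\le96k\,(1024\,rt)^{r-1}.$$

Choose

$$r=2+\lceil\log(1+96k)\rceil\le9\log(e+k),\qquad t_0=\frac1{1024\,e\,r}.$$

Then

$$\mathbb P(T\le xt_0)\le x/2\qquad(0<x\le1).\tag{10}$$

**Step 3: comparison of norms.** We first record a martingale comparison. Let $\mathbf G_t$ be bounded, predictable and symmetric, and put $J_t=\int_0^t\mathbf G_s\,d\widetilde\omega_s$. If $\mathbf G_t^2\succeq b^2\mathbf I$ for a constant $b>0$, then

$$\mathbb EN(J_{t_0})\ge b\sqrt{t_0}\;\mathbb EN(g).\tag{11}$$

The inequality reverses if $\mathbf G_t^2\preceq b^2\mathbf I$. Indeed, $f(t,x)=\mathbb EN(x+b\sqrt{t_0-t}\,g)$ is convex and Lipschitz in $x$, and it is smooth for $t<t_0$. The drift of $f(t,J_t)$ is $\frac12\mathrm{tr}\{(\mathbf G_t^2-b^2\mathbf I)\nabla^2f\}$, which has the required sign. Take expectations and let $t\uparrow t_0$.

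Now put $\sigma=t_0\wedge T$. Take $\mathbf G_t=\Gamma_t$ for $t\le\sigma$ and $\mathbf G_t=\mathbf I/4$ afterwards. Then

$$J_{t_0}=m_\sigma+\tfrac14(\widetilde\omega_{t_0}-\widetilde\omega_\sigma).$$

Jensen's inequality gives $\mathbb EN(m_\sigma)\le\mathbb EN(V)$. By (11) and the strong Markov property,

$$\frac{\sqrt{t_0}}4\,\mathbb EN(g)\le\mathbb EN(V)+\frac{\sqrt{t_0}}4\,\mathbb P(T<t_0)\,\mathbb EN(g).$$

By (10) the probability is at most $1/2$, so $\mathbb EN(g)\le8t_0^{-1/2}\,\mathbb EN(V)$.

For the other direction, take $\mathbf G_t=\Gamma_t\mathbf 1\{t\le\sigma\}$ in the reversed form of (11). This gives $\mathbb EN(m_\sigma)\le\frac54\sqrt{t_0}\,\mathbb EN(g)$. The density $\pi_\sigma$ is log-concave relative to $\mathcal N(0,\sigma^{-1}\mathbf I)$, so (F5) gives

$$\mathbb EN(V-m_\sigma)\le\mathbb E[\sigma^{-1/2}]\;\mathbb EN(g).$$

By (10),

$$\mathbb E[\sigma^{-1/2}]\le t_0^{-1/2}\Big(1+\int_1^\infty\frac{dy}{2y^2}\Big)=\tfrac32t_0^{-1/2}.$$

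Thus $\mathbb EN(V)\le3t_0^{-1/2}\,\mathbb EN(g)$. Since $t_0^{-1}\le9216\,e\log(e+k)$, both inequalities follow. ∎

### B.3 Proof of Corollary 1

Let $\mu$ be the law of $\xi$ given $\xi\in K$. It is centered and log-concave, with covariance $\mathbf M_K\succ0$ and $D(\mu\|\mathcal N(0,\Sigma))=\log(1/\alpha)$.

The log-ratio of two centered Gaussian densities is a quadratic function, and $\mu$ has the same second moments as $\mathcal N(0,\mathbf M_K)$. Hence

$$D\big(\mu\,\|\,\mathcal N(0,\mathbf M_K)\big)=\log(1/\alpha)-D\big(\mathcal N(0,\mathbf M_K)\,\|\,\mathcal N(0,\Sigma)\big)\le\log(1/\alpha).$$

Apply Theorem 2 to $\mathbf M_K^{-1/2}\xi$ under $\mu$, with $k=\log(1/\alpha)$ and the seminorm $N(\mathbf M_K^{1/2}\,\cdot\,)$. ∎

### B.4 Proof of Theorem 3

We use a standard combination of the minimax theorem and the Neyman–Pearson lemma.

**Lemma 1.** *Let $h_1(\xi),\dots,h_m(\xi)$ be integrable, let $\mathcal W\subset\mathbb R^m$ be nonempty, compact and convex, and put $h_w=\sum_iw_ih_i$. Suppose that the law of $h_w(\xi)$ has no atoms for every $w\in\mathcal W$. Given $\varphi\in\mathcal R_\alpha$, let $w^*$ maximize*

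$$\min_{\psi\in\mathcal R_\alpha}\mathbb E_\psi h_w-\mathbb E_\varphi h_w$$

*over $\mathcal W$. Choose $a$ so that $\varphi^*=\mathbf 1\{h_{w^*}\le a\}$ belongs to $\mathcal R_\alpha$. Then $\mathbb E_{\varphi^*}h_w\le\mathbb E_\varphi h_w$ for all $w\in\mathcal W$.*

*Proof.* The set $\mathcal R_\alpha$ is convex and weak-$*$ compact in $L^\infty$. Its image under $\psi\mapsto(\mathbb E_\psi h_i)_{i\le m}$ is therefore convex and compact. By the minimax theorem, there is $\psi^*\in\mathcal R_\alpha$ such that, for all $w\in\mathcal W$ and $\psi\in\mathcal R_\alpha$,

$$\mathbb E_{\psi^*}h_w-\mathbb E_\varphi h_w\le\mathbb E_{\psi^*}h_{w^*}-\mathbb E_\varphi h_{w^*}\le\mathbb E_\psi h_{w^*}-\mathbb E_\varphi h_{w^*}.$$

Taking $\psi=\varphi$ shows that the left side is at most zero.

Taking $\psi=\varphi^*$ shows that $(\psi^*-\varphi^*)(h_{w^*}-a)$ has nonpositive expectation. This function is nonnegative, and $h_{w^*}(\xi)\ne a$ almost surely. Hence $\psi^*=\varphi^*$ almost surely. ∎

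**Step 1: reduction to convex rules.** Choose countably many nonzero seminorms that are dense among all seminorms on $\mathbb R^d$, for uniform convergence on the sphere. Choose also a countable dense set of nonzero vectors $b$. List these seminorms and the functions $(b^Tx)^2$ as $h_1,h_2,\dots$.

A convex combination of $h_1,\dots,h_m$ is even and convex. It is strictly increasing along every ray from the origin outside a proper subspace, so its level sets are null. Lemma 1, with $\mathcal W$ the simplex, gives a convex rule $K_m$ with acceptance probability $\alpha$ and

$$\mathbb E_{K_m}h_i\le\mathbb E_\varphi h_i\qquad(i\le m).$$

When $h_i$ is a seminorm and $i\le m$, Corollary 1 then gives

$$\mathbb Eh_i(\mathbf M_{K_m}^{1/2}g)\le C_2\Lambda_\alpha\,\mathbb E_\varphi h_i.$$

The set $\{\mathbf M_\psi:\psi\in\mathcal R_\alpha\}$ is compact, so along a subsequence $\mathbf M_{K_m}\to\mathbf M_\psi$ for some $\psi\in\mathcal R_\alpha$. Passing to the limit for each $i$ and then using density yields

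$$\mathbf M_\psi\preceq\mathbf M_\varphi,\qquad\mathbb EN(\mathbf M_\psi^{1/2}g)\le C_2\Lambda_\alpha\,\mathbb E_\varphi N(\xi)\quad\text{for all seminorms }N.\tag{12}$$

If $\varphi$ is already a convex rule, Corollary 1 gives (12) directly with $\psi=\varphi$.

**Step 2: reduction to a quadratic rule.** Apply Lemma 1 to $\psi$ and the functions $x^T\mathbf Ax$, where $\mathbf A\succeq0$ and $\mathrm{tr}\,\mathbf A=1$. This gives a quadratic rule in $\mathcal R_\alpha$ with $\mathbf M_{\mathbf A}\preceq\mathbf M_\psi$.

The inner minimum in Lemma 1 is attained by thresholding. Its objective is therefore (5) with $\psi$ in place of $\varphi$, and it is concave because it is a minimum of linear functions.

For any quadratic rule with $\mathbf M_{\mathbf A}\preceq\mathbf M_\psi$, Theorem 1 and (12) give

$$\mathbf M_{\mathbf A}\preceq\mathbf M_\varphi,\qquad\mathbb E_{\mathbf A}N(\xi)\le C_1C_2\Lambda_\alpha\,\mathbb E_\varphi N(\xi)\quad\text{for all seminorms }N.\tag{13}$$

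**Step 3: outcomes.** Under every acceptance rule, $\varepsilon$ keeps its law and remains independent of $\xi$. Hence

$$\mathbb E_\varphi[\Delta\Delta^T]=\mathbf B^T\mathbf M_\varphi\mathbf B+\mathrm{Cov}(\varepsilon),$$

and the first conclusion follows from (13).

Every seminorm satisfies $\max\{N(x),N(y)\}\le\frac12\{N(x+y)+N(x-y)\}$. Since $\varepsilon$ is symmetric, both $\mathbb E_\varphi N(\mathbf B^T\xi)$ and $\mathbb EN(\varepsilon)$ are at most $\mathbb E_\varphi N(\Delta)$. Applying (13) to $N(\mathbf B^T\,\cdot\,)$ gives

$$\mathbb E_{\mathbf A}N(\Delta)\le\mathbb E_{\mathbf A}N(\mathbf B^T\xi)+\mathbb EN(\varepsilon)\le(C_1C_2\Lambda_\alpha+1)\,\mathbb E_\varphi N(\Delta).$$

As $\Lambda_\alpha\ge1$, we may take $C=C_1C_2+1$. ∎

### B.5 Proof of Theorem 4

The proof is an entropy increment argument, of the kind used for regularity lemmas.

Suppose that no $n_0$ works. Then there are $\alpha$-diffuse designs $P_n$, indexed by an infinite set of sample sizes, and integers $j_n\to\infty$, such that no matrix with at most $j_n$ columns satisfies the conclusion for $P_n$.

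Put $v=q/\{p(1-p)\}$. Fix $\eta>0$ so small that

$$\rho:=2v\,\alpha^{-1/2}(2\eta)^{1/4}\quad\text{satisfies}\quad C\Lambda_\alpha\rho\le\delta/2.$$

**Step 1: choice of covariates.** Call $\mathbf U=(\mathbf U_n)$ an *array* if it is indexed by an infinite subset of our sample sizes and has the following properties:

- $\mathbf U_n\in[-1,1]^{n\times m}$ for some fixed $m$.
- The covariance of $\xi_n(\mathbf U_n)$ under complete randomization converges to some $\Sigma_{\mathbf U}$.
- The law of $\xi_n(\mathbf U_n)$ under $P_n$ converges weakly to some $\mu_{\mathbf U}$.

Write $\gamma_{\mathbf U}=\mathcal N(0,\Sigma_{\mathbf U})$. By (F1) and diffuseness, every sequence with the first property has a subsequence that is an array. Moreover, every array satisfies $\mu_{\mathbf U}\le\gamma_{\mathbf U}/\alpha$. Hence

$$\mathcal D(\mathbf U):=D(\mu_{\mathbf U}\|\gamma_{\mathbf U})\le\log(1/\alpha).$$

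Choose $\mathbf U$ with $\mathcal D(\mathbf U)$ within $\eta$ of the supremum over all arrays.

We may assume $\Sigma_{\mathbf U}\succ0$. To arrange this, first append a column of alternating signs and pass to a subsequence, which cannot decrease $\mathcal D$. Then successively delete coordinates that are $\gamma_{\mathbf U}$-almost surely linear combinations of the others, which does not change $\mathcal D$.

The function $\varphi=\alpha\,d\mu_{\mathbf U}/d\gamma_{\mathbf U}$ is a rule in $\mathcal R_\alpha$ for $\Sigma=\Sigma_{\mathbf U}$. Let $(\mathbf A,a)$ be the quadratic rule that Theorem 3 assigns to $\varphi$, and put

$$\widetilde{\mathbf X}_n=a^{-1/2}\,\mathbf U_n\mathbf A^{1/2}.$$

The resulting design $\widetilde P_n$ uses a fixed number of columns, and its acceptance probability tends to $\alpha$. By our supposition, for every large $n$ in the index set, (6) must fail for some bounded outcomes and some seminorm $N_n\le\|\cdot\|_2$.

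**Step 2: the outcomes add almost no entropy.** For these outcomes, append the $q$ columns in (1) to $\mathbf U_n$. Their entries lie in $[-1,1]$. Pass to a subsequence along which the enlarged matrices form an array $\mathbf U'$ and $N_n\to N$ uniformly on the sphere.

Under $\gamma_{\mathbf U'}$, the coordinates $(\xi,\Delta)$ have the form (2), and $\mathbb E\|\Delta\|_2^2\le v$. Let $\mu'$ have density $\varphi(\xi)/\alpha$ with respect to $\gamma_{\mathbf U'}$. The $\xi$-marginal of $\mu_{\mathbf U'}$ is $\mu_{\mathbf U}$, so

$$D(\mu_{\mathbf U'}\|\mu')=\mathcal D(\mathbf U')-\mathcal D(\mathbf U)\le\eta.$$

By Pinsker's inequality, the densities of $\mu_{\mathbf U'}$ and $\mu'$ differ by at most $\sqrt{2\eta}$ in $L^1(\gamma_{\mathbf U'})$. Both take values in $[0,1/\alpha]$, so they differ by at most $\alpha^{-1/2}(2\eta)^{1/4}$ in $L^2(\gamma_{\mathbf U'})$.

The function $N(\Delta)$, and each function $(u^T\Delta)^2$ with $\|u\|_2=1$, has $L^2(\gamma_{\mathbf U'})$ norm at most $2v$. By Cauchy–Schwarz, its expectations under $\mu_{\mathbf U'}$ and $\mu'$ differ by at most $\rho$.

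**Step 3: contradiction.** Expectation under $\mu'$ is $\mathbb E_\varphi$. Theorem 3 and the choice of $\eta$ therefore give

$$\mathbb E_{\mathbf A}[\Delta\Delta^T]\preceq\mathbb E_{\mu_{\mathbf U'}}[\Delta\Delta^T]+\tfrac\delta2\mathbf I_q,\qquad\mathbb E_{\mathbf A}N(\Delta)\le C\Lambda_\alpha\,\mathbb E_{\mu_{\mathbf U'}}N(\Delta)+\tfrac\delta2.$$

By the uniform integrability noted after (F1), these expectations are the limits of the corresponding expectations of $\Delta_n\Delta_n^T$ and $N_n(\Delta_n)$ under $\widetilde P_n$ and $P_n$. Thus (6) holds for all large $n$ in the subsequence, a contradiction. ∎

### B.6 Proof of Theorem 5

Put $k=\log(1/\alpha)\ge1$. We take $c_0$ to be a sufficiently large constant, so that $d\ge c_0$ is large and $d\ge e+k$.

**Step 1: the marginal rule.** Its threshold $t$ satisfies

$$e^{-t^2/2}\ge\mathbb P(|g_1|>t)=1-e^{-k/d}\ge\frac k{2d}.$$

Therefore

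$$\mathbb E_\varphi\|\xi\|_\infty\le t\le\sqrt{2\log(4c_0s)}.\tag{14}$$

**Step 2: domination of a quadratic rule by a Gaussian.** Fix a quadratic rule. Let $Q(x)=x^T\mathbf Ax$ and $F(u)=\mathbb P(Q(g)\le u)$, with $F(a)\ge\alpha^s\ge e^{-d/c_0}$.

As shown in B.1, $F$ is log-concave. Also,

$$u^{-d/2}F(u)=(2\pi)^{-d/2}\int_{Q(x)\le1}e^{-u\|x\|_2^2/2}\,dx$$

is nonincreasing in $u$. So the right derivative $\lambda$ of $\log F$ at $a$ satisfies

$$0\le\lambda\le\frac d{2a},\qquad F(u)\le F(a)e^{\lambda(u-a)}\quad(u\ge0).$$

With $\kappa=\lambda+1/a$, we obtain

$$\mathbb Ee^{-\kappa Q(g)}=\int_0^\infty\kappa e^{-\kappa u}F(u)\,du\le\kappa a\,F(a)\,e^{-\lambda a}.$$

It follows that

$$\frac{\mathbf 1\{Q(x)\le a\}}{F(a)}\le\frac{e^{\kappa a-\kappa Q(x)}}{F(a)}\le e\kappa a\,\frac{e^{-\kappa Q(x)}}{\mathbb Ee^{-\kappa Q(g)}}.$$

Since $e\kappa a\le e(d/2+1)\le3d$, every measurable set $\mathcal E$ satisfies

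$$\mathbb P_{\mathbf A}(\xi\in\mathcal E)\le3d\;\mathbb P(\mathbf R^{1/2}g\in\mathcal E),\qquad\mathbf R=(\mathbf I+2\kappa\mathbf A)^{-1}.\tag{15}$$

**Step 3: at least $d/2$ eigenvalues of $\mathbf R$ are at least $1/16$.** Suppose not. Let $\Pi'$ project onto the eigenvectors with eigenvalue below $1/16$, so that its rank is $m>d/2$. The bound on $F(a)$, inequality (15) and chi-square Chernoff bounds give

$$\mathbb P_{\mathbf A}(\|\Pi'\xi\|_2^2\le m/4)\le e^{d/c_0}\,\mathbb P(\chi_m^2\le m/4)\le e^{d/c_0-m/4},$$

$$\mathbb P_{\mathbf A}(\|\Pi'\xi\|_2^2>m/4)\le3d\,\mathbb P(\chi^2_m>4m)\le3d\,e^{-m/2}.$$

For large $c_0$ these sum to less than one, which is impossible. Hence $\mathbf R\succeq\Pi/16$ for an orthogonal projection $\Pi$ of rank at least $d/2$.

**Step 4: some coordinate is large.** Given any $j<d/4$ coordinates of $\Pi g$, the conditional covariance of $\Pi g$ is a nonrandom orthogonal projection of rank greater than $d/4$. It therefore has a diagonal entry of at least $1/4$. So we can select $\lceil d/4\rceil$ coordinates, each with conditional variance at least $1/4$ given the preceding ones.

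Put $b=\sqrt{\log d}/8$. A normal variable with any mean and variance at least $1/4$ lies in $[-4b,4b]$ with probability at most $\mathbb P(|g_1|\le8b)$. Anderson's inequality and successive conditioning give

$$\mathbb P(\|\mathbf R^{1/2}g\|_\infty\le b)\le\mathbb P(\|\Pi g\|_\infty\le4b)\le\mathbb P\big(|g_1|\le\sqrt{\log d}\big)^{d/4}\le\exp(-d^{1/3}).$$

The last step uses $\mathbb P(|g_1|>\sqrt{\log d})\ge4d^{-2/3}$, which holds for large $d$.

By (15), $\mathbb P_{\mathbf A}(\|\xi\|_\infty\le b)\le3d\exp(-d^{1/3})\le1/2$. Therefore

$$\mathbb E_{\mathbf A}\|\xi\|_\infty\ge\frac{\sqrt{\log d}}{16}\ge\frac{\Lambda_\alpha}{16}.$$

Together with (14), this proves the theorem. ∎
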